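\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathbf e}
\newcommand{\dd}{\mathsf d}
\DeclareMathOperator{\sel}{sel}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\large\bf\noindent Optimal Sequential Tests of Two Simple Hypotheses in Presence of Control Variables Need Not Be Computable}

\vspace*{10mm}

\small

Two simple hypotheses are tested sequentially, and before each observation the statistician chooses one of finitely many values of a control variable. Without this choice, the optimal test is Wald's sequential probability ratio test, which is described by two numbers. We prove that with it there may be no optimal procedure that an algorithm can carry out, although there are finitely many responses and all their probabilities are positive rational numbers. Such models exist arbitrarily close to every non-trivial uncontrolled problem with finitely many responses and rational data. The result holds for the Bayes risk. It also holds for the minimization of the average sample number under restrictions on the error probabilities, on a non-empty open set of error levels. In these models the optimal control switches infinitely often as a function of the likelihood ratio, and it is undecidable whether a given control is optimal. The proof runs a universal computation inside the optimality equation on a bounded interval of likelihood ratios, and uses Baker's theorem on linear forms in logarithms to keep the computation intact. The Bayesian result extends to any number of hypotheses.

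\smallskip
\noindent{\sl Keywords:} sequential analysis, two simple hypotheses, control variable, optimal sequential testing procedure, sequential probability ratio test, computability, linear forms in logarithms

\smallskip
\noindent{\sl AMS Subject Classification:} 62L10, 62L05, 62L15, 93E20, 03D35, 11J86

\normalsize

\section{INTRODUCTION. PROBLEM SET-UP}\label{s1}

Consider an experiment run in stages. At each stage the statistician sets a control variable $X$ and observes a response $Y$, whose distribution depends on $X$ and on which of two simple hypotheses $H_1$, $H_2$ is true. At some point sampling ends and one hypothesis is accepted.

When the control has only one value, the best procedure is known from Wald and Wolfowitz \cite{WW} and Arrow, Blackwell and Girshick \cite{ABG}: sample as long as the likelihood ratio stays between two constants. For controlled experiments, Novikov \cite{N2,Nk} characterized the optimal procedures through a function $\rho$ of the likelihood ratio, defined as the limit of a recursion. Each control has to minimize a certain integral of $\rho$. One would like to turn this into an explicit rule, at least for two hypotheses and finitely many controls and responses. The obvious candidate is a finite list of intervals of the likelihood ratio with a control attached to each (see \cite{AC} for a numerical example in a related problem).

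The aim of this article is to prove that no such rule exists in general, and that no algorithm of any other form can take its place. This is so even when the control affects an observation only with an arbitrarily small probability.

Most of the theory of controlled tests, beginning with Chernoff \cite{Ch}, is asymptotic; see \cite{Ke,LL,NJ} and the recent \cite{PC}. Exact optimization is known to be undecidable for partially observed Markov decision processes, where the hidden state moves \cite{MHC}, and for robust decision processes with a continuum of candidate models \cite{Rob}. For finitely many fixed candidate models there are approximation algorithms \cite{CDRS,BR}. Leshem \cite{Le} studies a different question of computability, the eventual identification of a hypothesis within a countable class.

In our problem the hidden state is one fixed bit. Moreover, an optimal test stops as soon as the log-likelihood ratio leaves a bounded interval. So there is no unbounded coordinate in which to keep a counter or a clock, as in undecidability results for random walks \cite{Gam}. This is the main difficulty.

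Several of our tools are borrowed. The simulation of machines by piecewise linear maps is classical \cite{SS}. Balaji et al.\ \cite{BKNPS} simulate such maps by value iteration, using a common offset to represent subtraction. Nachbar and Zame \cite{NZ} obtained non-computable best responses in repeated games from recursively inseparable sets. Treating sparse faults one scale at a time is familiar from G\'acs \cite{Gacs}, and orbits that avoid obstacles by choosing among rotations appear in Katznelson \cite{Ka}.

We now fix the notation. A {\em model} consists of a finite set of controls and, for each control $x$, a finite set of responses $y$ with two probability distributions $f_1(y|x)$, $f_2(y|x)$. All these probabilities are positive rational numbers. Under $H_i$, given the past and the current control $x$, the response has distribution $f_i(\cdot|x)$.

A {\em history} is a sequence $(x_1,y_1,\dots,x_n,y_n)$, $n\geq0$. An {\em action} is a control or one of the two decisions ``stop and accept $H_i$''. A {\em procedure} $\pi$ assigns to each history a probability distribution on the actions. It thus combines the control policy, the stopping rule and the decision rule of \cite{Nk}, all three possibly randomized. We write $P_i$, $E_i$ for probability and expectation under $H_i$, and $\tau$ for the number of observations. Let $\mathscr F$ be the class of procedures with $P_1(\tau<\infty)=P_2(\tau<\infty)=1$, and put
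$$
N_i(\pi)=E_i\tau,\qquad \beta_i(\pi)=P_i(\mbox{reject }H_i).
$$
Let $\kappa_1>0$, $\kappa_2\geq0$, $\lambda_1>0$, $\lambda_2>0$ be rational. We consider two problems.

\begin{description}
\item[Problem A.] Minimize over $\mathscr F$
$$
L(\pi)=\kappa_1N_1(\pi)+\kappa_2N_2(\pi)+\lambda_1\beta_1(\pi)+\lambda_2\beta_2(\pi).
$$
\item[Problem B.] Minimize $\kappa_1N_1(\pi)+\kappa_2N_2(\pi)$ over all $\pi\in\mathscr F$ with $\beta_1(\pi)\leq\beta_1^*$ and $\beta_2(\pi)\leq\beta_2^*$, where the levels $\beta_1^*,\beta_2^*$ are given.
\end{description}

For $\kappa_2>0$, Problem A is the Bayesian problem. For $\kappa_2=0$, Problem B is the two-hypothesis case of Problems I and II of \cite{Nk}, and $L$ is its Lagrange function.

We call $\pi$ {\em computable} if an algorithm, given a history that $\pi$ reaches with positive probability, calculates the probabilities of the actions to any required accuracy. There is no restriction on time or memory, and the algorithm may be written for one particular model. The definition covers every procedure whose actions are chosen by an almost surely halting program with access to random bits.

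Finally, we fix an uncontrolled experiment: two different distributions $p_1$, $p_2$ with positive rational values on a finite set. We assume that it is worth performing, that is,
\begin{equation}\label{worth}
\mbox{some test based on $p_1,p_2$ has }L<\min\{\lambda_1,\lambda_2\}.
\end{equation}
An {\em $\eta$-extension} of this experiment is a model in which every control has all the original responses, with
$$
f_i(y|x)=(1-\eta)p_i(y),\qquad i=1,2.
$$
The remaining responses have total probability $\eta$ under each hypothesis, and only they depend on the control.

Our main result, Theorem \ref{main}, says that for every small rational $\eta>0$ there is an $\eta$-extension in which Problem A has solutions but no computable solution. The same holds for Problem B on a non-empty open set of levels.

In Section \ref{s2} we show that the optimality equation of an $\eta$-extension can reproduce any system of piecewise linear functional equations. Section \ref{s3} studies the returns of the likelihood ratio to a neighbourhood of 1. In Section \ref{s4} we build a system that performs a prescribed computation. Section \ref{s5} applies this to Problems A and B. Section \ref{s6} treats multiple hypotheses and shows what can still be computed.

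\section{REDUCTION TO A SYSTEM OF FUNCTIONAL EQUATIONS}\label{s2}

\subsection{Optimal actions}

Let $Z_n=\prod_{j\leq n}f_2(Y_j|X_j)/f_1(Y_j|X_j)$. Put $\rho_0(z)=g(z)=\min\{\lambda_1,\lambda_2z\}$ and
$$
\rho_{m+1}(z)=\min\Big\{g(z),\ \kappa_1+\kappa_2z+\min_x\sum_yf_1(y|x)\,\rho_m\Big(z\frac{f_2(y|x)}{f_1(y|x)}\Big)\Big\}.
$$
By induction the $\rho_m$ decrease, to a limit $\rho$ with $0\leq\rho\leq\lambda_1$. For a control $x$ let
$$
Q_x(z)=\kappa_1+\kappa_2z+\sum_yf_1(y|x)\,\rho\Big(z\frac{f_2(y|x)}{f_1(y|x)}\Big).
$$
For the actions $o=$ ``accept $H_1$'' and $o=$ ``accept $H_2$'' let $Q_o(z)=\lambda_2z$ and $Q_o(z)=\lambda_1$, respectively. Then $\rho=\min_oQ_o$. An action is {\em optimal at $z$} if it attains this minimum. A procedure {\em takes only optimal actions} if, almost surely, its action after $n$ observations is optimal at $Z_n$ for every $n\leq\tau$.

The next lemma is the finite case of the characterization in \cite{N2,Nk}. We include the proof because we allow randomized controls.

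\begin{lemma}\label{char}
For $\pi\in\mathscr F$ we have $L(\pi)\geq\rho(1)$, with equality if and only if $\pi$ takes only optimal actions.
\end{lemma}

\begin{proof}
At likelihood ratio $z$, charge $\kappa_1+\kappa_2z$ for a control, $\lambda_2z$ for accepting $H_1$ and $\lambda_1$ for accepting $H_2$. Let $o_j$ be the action after $j$ observations, and let $C_n$ be the total charge for the actions $o_j$ with $j<n$. By a change of measure, $E_1C_n\uparrow L(\pi)$. Induction on $n$ gives
\begin{equation}\label{tele}
E_1C_n+E_1[\rho(Z_n);\tau\geq n]=\rho(Z_0)+E_1\sum_{j<n,\ j\leq\tau}\big(Q_{o_j}(Z_j)-\rho(Z_j)\big).
\end{equation}
The second term on the left tends to zero, and the summands on the right are non-negative.
\end{proof}

\begin{lemma}\label{unif}
There are $\eta_0\in(0,1)$, $0<\underline z<\bar z$ and $\hat z>1$ such that, in every $\eta$-extension with $\eta\leq\eta_0$,
\begin{itemize}
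\item[(a)] the only optimal action is to accept $H_1$ if $z<\underline z$, and to accept $H_2$ if $z>\bar z$;
\item[(b)] it is not optimal to stop if $1/\hat z\leq z\leq\hat z$;
\item[(c)] the solutions of Problem A are exactly the procedures that take only optimal actions.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $\underline z=\min\{\kappa_1,\lambda_1\}/\lambda_2$ and $\eta_0\leq\kappa_1/(2\lambda_1)$. Let $q=\min_yp_2(y)/p_1(y)<1$ and $b_m=\min\{\lambda_1,m\kappa_1/2\}$. Suppose that $\rho(z)\geq b_m$ for $z\geq q^{-m}\lambda_1/\lambda_2$, as is true for $m=0$. Then for $z\geq q^{-m-1}\lambda_1/\lambda_2$ and every control $x$,
$$
Q_x(z)\geq\kappa_1+(1-\eta)b_m\geq b_m+\kappa_1/2,
$$
so $\rho(z)\geq b_{m+1}$. Choose $m$ with $b_m=\lambda_1$ and put $\bar z=q^{-m-1}\lambda_1/\lambda_2$.

(b) Let $\rho_m^0$ be the functions $\rho_m$ of the uncontrolled experiment. They are continuous. By (\ref{worth}) and Lemma \ref{char}, there are $m$ and $\hat z>1$ with $\rho^0_m<g$ on $[1/\hat z,\hat z]$. By induction on $m$,
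\begin{equation}\label{close}
\rho\leq\rho_m\leq\rho_m^0+m\eta\lambda_1,
\end{equation}
so it suffices to decrease $\eta_0$.

(c) A fixed number of repetitions of an original response with likelihood ratio $q$ takes $Z_n$ out of $[\underline z,\bar z]$. Hence a procedure that takes only optimal actions has a stopping time with geometric tails under both hypotheses, and belongs to $\mathscr F$. Now apply Lemma \ref{char}.
\end{proof}

\subsection{Realization of piecewise linear systems}

A {\em system of size $d$} consists of a finite set $\mathcal R\ni1$ of positive rationals and of expressions
$$
F_{s,b}[w](t)=a^0_{s,b}+a^1_{s,b}t+\sum_{s'=1}^d\sum_{r\in\mathcal R}a_{s,b}(s',r)\,w_{s'}(rt),\qquad 1\leq s\leq d,\quad b=1,2,
$$
with rational coefficients of arbitrary signs. We also put $F_{d+1,1}=F_{d+1,2}=0$. A function $w=(w_1,\dots,w_d)$ on $(0,\infty)$ is a {\em $\delta$-solution on an interval $J$} if
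\begin{equation}\label{sys}
w_s(t)=\delta\max\{F_{s,1}[w](t),F_{s,2}[w](t)\}\qquad\mbox{for }t\in J,\ 1\leq s\leq d.
\end{equation}
Nothing is required of $w$ outside $J$.

\begin{theorem}\label{real}
Let $\eta\in(0,\eta_0]$ be rational and $d\geq1$. There are rationals $1=c_0<c_1<\dots<c_{d+1}$ and a compact interval $J\subset(0,\infty)$, with $1$ in its interior, having the following property. For every system of size $d$ and every sufficiently small rational $\delta>0$ there are an $\eta$-extension and a $\delta$-solution $w$ on $J$ such that:
\begin{itemize}
\item[(a)] The controls are $(0,1),(0,2),(0,3)$ and $(s,b)$, $1\leq s\leq d+1$, $b=1,2$.
\item[(b)] For $s\geq1$ and $t\in J$, the optimal actions at $c_s^2t$ are exactly the controls $(s,b)$ for which $b$ maximizes $F_{s,b}[w](t)$. For all $s'\geq1$ and $r\in\mathcal R$, each of them has a response that takes $c_s^2t$ to $c_{s'}^2rt$.
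\item[(c)] The optimal actions at $1$ are the three controls $(0,b)$. Each of them has a response that takes $1$ to $c_{d+1}^2$.
\item[(d)] The pairs $(\beta_1(\pi),\beta_2(\pi))$ of the solutions of Problem A cover a non-degenerate triangle.
\end{itemize}
\end{theorem}

\begin{proof}
Choose the $c_s$ with $c_{d+1}^2<\hat z$. Take $J$ so short that $c_s^2J\subset[1/\hat z,\hat z]$ and $c_{s'}/c_s\notin J$ for all $s'\neq s$. For $z=c_s^2t$, $t\in J$ and $s'\neq s$ we then have
\begin{equation}\label{gap}
\Big(c_{s'}+\frac z{c_{s'}}\Big)-\Big(c_s+\frac z{c_s}\Big)=\frac{(c_{s'}-c_s)(c_{s'}-c_st)}{c_{s'}}>0.
\end{equation}
Let $\sigma>0$ be a small rational, to be fixed before $\delta$.

For the moment let $\rho$ be an arbitrary function on $(0,\infty)$, and define
\begin{align*}
G(z)&=\kappa_1+\kappa_2z+(1-\eta)\sum_yp_1(y)\,\rho\big(zp_2(y)/p_1(y)\big)-\rho(z),\\
W_s(t)&=G(c_s^2t)+\sigma c_s(1+t),\qquad w_s=W_s-W_{d+1}.
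\end{align*}
Substituting, we obtain for each $x=(s,b)$ with $s\geq1$ an identity
\begin{equation}\label{ident}
F_x[w](t)=m_x^0+m_x^1t+\sum_{a\in\mathcal A}m_x(a)\rho(at).
\end{equation}
Here $\mathcal A$ is a finite set of positive rationals, which we take to contain all $c_{s'}^2r$ with $s'\geq1$, $r\in\mathcal R$. The coefficients are rational, and neither they nor $\mathcal A$ depend on $\rho$ or on $\delta$. Fix an integer $\bar m>\max|m_x(a)|$.

{\em The model.} Besides the original responses, every control has two responses $\dd_1,\dd_2$, which will be decisive. A control $x=(s,b)$ with $s\geq1$ also has a response labelled by each $a\in\mathcal A$. We set
\begin{equation}\label{model}
\begin{aligned}
f_1(a|x)&=\delta(\bar m-m_x(a)),& f_2(a|x)&=f_1(a|x)\,a/c_s^2,\\
\lambda_1f_1(\dd_2|x)&=\sigma c_s-\delta m_x^0,\qquad& \lambda_2f_2(\dd_1|x)&=\sigma/c_s-\delta m_x^1/c_s^2.
\end{aligned}
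\end{equation}
Thus the response $a$ takes $c_s^2t$ to $at$.

Put $z_*=c_{d+1}^2$. The controls $(0,1)$ and $(0,2)$ have one further response $*$, of probability $\delta$ under $H_1$ and $\delta z_*$ under $H_2$. The control $(0,3)$ has instead the responses $(*,y)$, where $y$ is any response to $x_*=(d+1,1)$, with probabilities $\delta f_1(y|x_*)$ and $\delta z_*f_2(y|x_*)$. One of these has likelihood ratio $z_*$, because $z_*\in\mathcal A$. For these three controls, the pair $(\lambda_1f_1(\dd_2|x),\lambda_2f_2(\dd_1|x))$ equals, respectively,
\begin{equation}\label{three}
(\sigma,\sigma),\qquad(\sigma+\delta,\sigma-\delta),\qquad(\sigma+\delta(\kappa_1+\kappa_2z_*),\sigma).
\end{equation}
In all cases $f_1(\dd_1|x)$ and $f_2(\dd_2|x)$ are chosen so that the probabilities add up to 1.

As $\delta\to0$ and then $\sigma\to0$, the numbers $f_i(\dd_i|x)$ tend to $\eta$. So we can fix $\sigma$ in such a way that, for all small $\delta$, all probabilities are positive, $\dd_1$ has likelihood ratio below $\underline z/\hat z$, and $\dd_2$ has likelihood ratio above $\bar z\hat z$. From now on $\rho$ is the function of this model, and $G,W_s,w_s$ are formed from it.

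{\em The optimal actions.} Let $z\in[1/\hat z,\hat z]$. By Lemma \ref{unif}(a), the decisive responses contribute exactly $\lambda_1f_1(\dd_2|x)+\lambda_2zf_2(\dd_1|x)$ to $Q_x(z)$. Since $0\leq\rho\leq\lambda_1$, every control $x=(s',b)$ satisfies, uniformly in $z$,
$$
Q_x(z)-\rho(z)=G(z)+\sigma(c_{s'}+z/c_{s'})+O(\delta).
$$
By (\ref{gap}) and Lemma \ref{unif}(b), for small $\delta$ only controls with first index $s$ can be optimal at $c_s^2t$, $t\in J$. For such a control $x$, with $s\geq1$, (\ref{ident}) and (\ref{model}) give the exact formula
$$
Q_x(c_s^2t)-\rho(c_s^2t)=W_s(t)+\delta\bar m\sum_{a\in\mathcal A}\rho(at)-\delta F_x[w](t).
$$
The minimum of the left side over $b$ is zero. The case $s=d+1$ shows that the middle term on the right equals $-W_{d+1}(t)$. Therefore
$$
Q_x(c_s^2t)-\rho(c_s^2t)=w_s(t)-\delta F_x[w](t),
$$
which proves (\ref{sys}) and (b).

In particular $\rho(z_*)=Q_{x_*}(z_*)$. Together with (\ref{three}), this shows that the three values $Q_{(0,b)}(1)$ are equal, proving (c).

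Finally, let $\pi^b$ begin with the control $(0,b)$ and then follow one fixed rule that selects an optimal action as a function of $Z_n$, using $x_*$ at $z_*$. The pairs $(\lambda_1\beta_1,\lambda_2\beta_2)$ of $\pi^1,\pi^2,\pi^3$ differ from the three non-collinear pairs (\ref{three}) by a common vector. Randomizing the first control proves (d).
\end{proof}

\begin{remark}
Splitting a response into several with the same likelihood ratio does not change any $Q_x$. So all controls can be given the same set of responses.
\end{remark}

\section{RETURNS OF THE LIKELIHOOD RATIO}\label{s3}

Equations (\ref{sys}) allow a vector placed at $t$ to be transformed and copied to a multiple of $t$. We want to start a machine at $t=1$ and let it make one step with each move. The obstacle is continuity. Whatever is started at $1$ is also started at all nearby points, and the orbit of $1$ is dense. The computation therefore keeps meeting younger copies of itself, which are much stronger, because signals decay geometrically. We shall give the copy started at $t$ a lifetime of order $\log(1/|t-1|)$. In this section we show that such copies can be bypassed.

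Let $J$ be an interval with $1$ in its interior. Choose multiplicatively independent rationals $r_1,r_2,r_3,\omega$ with
$$
1<r_i<\omega,\qquad[\omega^{-3},\omega^3]\subset J.
$$
This is possible because every interval contains a rational involving a new prime. Let $I=(1/\omega,\omega)$. For $v\in\mathbb Z^3$ let $t(v)$ be the unique point of $I$ of the form
$$
t(v)=r_1^{v_1}r_2^{v_2}r_3^{v_3}\omega^{2j},\qquad j\in\mathbb Z.
$$
It exists because, by independence, no such product is an endpoint of $I$. Write $|v|=|v_1|+|v_2|+|v_3|$, let $\e_1,\e_2,\e_3$ be the unit vectors, and let $\mathbb N=\{0,1,\dots\}$. Note that $|j|\leq|v|$. Hence, if $\Gamma$ is the product of the numerators and denominators of $r_1,r_2,r_3,\omega^2$, then
\begin{equation}\label{height}
\Gamma^{|v|}t(v)\in\mathbb Z.
\end{equation}
For an integer $\Lambda\geq4$ and $l=1,2,\dots$ define
$$
U_l=\{u\in\mathbb Z^3\setminus\{0\}:\ |t(u)-1|<2\Lambda^{-l}\}.
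$$

We use the following case of Baker's theorem, in the form due to Feldman \cite[Theorem 3.1]{Ba}. If $a_1,\dots,a_n$ are multiplicatively independent positive rationals, there is $C>0$ such that
\begin{equation}\label{baker}
|b_1\log a_1+\dots+b_n\log a_n|\geq(2\max|b_i|)^{-C}
\end{equation}
for all integers $b_1,\dots,b_n$, not all zero.

\begin{lemma}\label{sparse}
If $\Lambda$ is large enough, then for every $l\geq1$ any two different points of $U_l\cup\{0\}$ are at distance at least $10^{5l}$.
\end{lemma}

\begin{proof}
For two such points, $\log t(u)-\log t(u')$ is a non-trivial integer combination of the logarithms of $r_1,r_2,r_3,\omega^2$, with coefficients of modulus at most $|u-u'|$. Its modulus is at most $8\Lambda^{-l}$. By (\ref{baker}), $(2|u-u'|)^C\geq\Lambda^l/8$. Take $\Lambda\geq8(2\cdot10^5)^C$.
\end{proof}

We fix such a $\Lambda$. Call $v$ {\em exposed} if $|v-u|<l$ for some $l$ and some $u\in U_l$. Call $v$ {\em $K$-safe} if $|v-u|\geq K^l$ for all $l$ and all $u\in U_l$. A $2$-safe point is not exposed, and the origin is $10^5$-safe.

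\begin{lemma}\label{path}
Let $2\leq K\leq500$, let $v$ be $180K$-safe and let $i\neq j$. There is an infinite path from $v$ with steps $\e_i$ and $\e_j$, infinitely many of each, all of whose points are $K$-safe.
\end{lemma}

\begin{proof}
Let $i'$ be the third index, and write $u-v=(n_u-m_u)\e_i+m_u\e_j+k_u\e_{i'}$. Put $h_l=(6K)^l$. The points of $U_l\cup\{v\}$ are at mutual distances at least $30^lh_l$.

Fix $N$. We construct continuous piecewise linear functions $\varphi_{N+1},\dots,\varphi_1$ on $[0,\infty)$, vanishing at $0$ and with slopes in $[1/4,3/4]$. We begin with $\varphi_{N+1}(n)=n/2$. Given $\varphi_{l+1}$, call $u\in U_l$ {\em relevant} if $n_u\geq0$ and $|k_u|\leq h_l$. Call it {\em close} if, in addition, $|m_u-\varphi_{l+1}(n_u)|\leq2h_l$.

The curve $n\mapsto v+(n-\varphi_{l+1}(n))\e_i+\varphi_{l+1}(n)\e_j$ preserves distances, and a close $u$ is within $5h_l$ of its point with parameter $n_u$. So $0$ and the numbers $n_u$, for close $u$, are at mutual distances at least $(30^l-10)h_l\geq2\cdot10^lh_l$. Obtain $\varphi_l$ by adding to $\varphi_{l+1}$, for each close $u$, the function
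$$
\pm\big(h_l-10^{-l}|n-n_u|\big)^+,
$$
with the sign that moves the value at $n_u$ away from $m_u$. These functions vanish at $0$, and at most one of them is non-zero at any point. The slopes change by at most $10^{-l}$, hence by less than $1/9$ over all stages.

Every relevant $u\in U_l$, close or not, now satisfies $|m_u-\varphi_l(n_u)|\geq h_l$. Since $|\varphi_1-\varphi_l|\leq h_1+\dots+h_{l-1}\leq h_l/2$, we get
\begin{equation}\label{away}
|m_u-\varphi_1(n_u)|\geq h_l/2\geq3K^l.
\end{equation}

The points $v^n=v+(n-\lfloor\varphi_1(n)\rfloor)\e_i+\lfloor\varphi_1(n)\rfloor\e_j$, $n\in\mathbb N$, form a path with the required steps. Suppose that $|v^n-u|<K^l$ with $u\in U_l$, $l\leq N$. Then $|n-n_u|$, $|k_u|$ and $|m_u-\lfloor\varphi_1(n)\rfloor|$ are less than $K^l$. Also $n\geq|u-v|-K^l\geq K^l$. Thus $u$ is relevant and $|m_u-\varphi_1(n_u)|<2K^l+1$, contrary to (\ref{away}).

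Let $N\to\infty$ along a subsequence on which every initial segment of the path stabilizes. The limit path is $K$-safe, and the bounds on the slopes show that it uses both steps infinitely often.
\end{proof}

\begin{lemma}\label{short}
Let $|v|=n\geq1$. A path from $v$ with steps $-\e_1,-\e_2,-\e_3$ that consists of exposed points has fewer than $n/2$ points.
\end{lemma}

\begin{proof}
Otherwise there is such a path with $m=\lceil n/2\rceil$ points, all of norm at most $3n/2$. If one of them is at distance less than $l$ from $U_l$, then $10^{5l}\leq3n/2+l$, so $10^{5l}\leq2n\leq4m$.

Fix such an $l$. The distance between two points of the path is the difference of their indices. So each $u\in U_l$ is at distance less than $l$ from at most $2l$ of them. By Lemma \ref{sparse}, the points near different $u$ are at least $10^{5l}/2$ apart. Hence $U_l$ exposes at most
$$
2l\,(1+2m10^{-5l})\leq12\,l\,m\,10^{-5l}
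$$
points of the path. The sum over $l$ is less than $m$, a contradiction.
\end{proof}

\section{COMPUTATION ON A BOUNDED INTERVAL}\label{s4}

This section proves the following theorem.

\begin{theorem}\label{comp}
Let $\mathcal E_1,\mathcal E_2\subset\mathbb N$ be recursively enumerable. There is $d$ such that, for every interval $J\subset(0,\infty)$ with $1$ in its interior, some system of size $d$ has the following properties.
\begin{itemize}
\item[(a)] An algorithm produces, for each $\nu\in\mathbb N$, a finite sequence of points of $J$ that starts at $1$ and has successive ratios in $\mathcal R$. Let $t_\nu$ be its last point.
\item[(b)] If $1/\delta$ is a sufficiently large integer, then every $\delta$-solution $w$ on $J$ satisfies, for all $\nu$ and $b=1,2$,
$$
F_{d,b}[w](t_\nu)>0\ \mbox{ if }\nu\in\mathcal E_b,\qquad F_{d,b}[w](t_\nu)=0\ \mbox{ if }\nu\notin\mathcal E_b.
$$
\end{itemize}
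\end{theorem}

\subsection{The system}

A {\em circuit} is a map built from its arguments by finitely many rational linear combinations and maxima. It may thus use minima, moduli and positive parts. Circuits are Lipschitz and positively homogeneous.

A counter machine has finitely many states and finitely many counters with values in $\mathbb N$. In each state it tests one counter for zero and, according to the result, changes its state and changes each counter by at most one. These machines compute all partial recursive functions \cite{Mi}. So there is one which, started with zero counters, runs forever and behaves as follows. It has two special states $o_1,o_2$. We say that it {\em announces $(\nu,b)$} when it is in state $o_b$ with $\nu$ in the first counter. It announces $(\nu,b)$ infinitely often if $\nu\in\mathcal E_b$, and never otherwise.

For $v\in\mathbb N^3$ let $\xi^*(v)$ be the vector consisting of the indicators of the states at time $|v|$, the counters at that time, and the number $v_3$. Its entries lie in $[0,2^{|v|}]$. There are circuits $M_1,M_2,M_3$ with
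$$
M_i(\xi^*(v))=\xi^*(v+\e_i).
$$
Indeed, if $\iota$ is the indicator of a state and $n$ is the counter tested there, then $(\iota-n)^+$ and $\iota-(\iota-n)^+$ are the indicators of the two outcomes. The next vector is linear in these and in the present one, the constant 1 being the sum of the state indicators. Let $O_b$ be the circuit
$$
O_b=\big(\mbox{indicator of }o_b-|\mbox{first counter}-\mbox{last entry}|\big)^+.
$$
Then $O_b(\xi^*(v))>0$ exactly when $(v_3,b)$ is announced at time $|v|$.

A {\em signal} is a vector $S=(A,B,\xi)$, where $\xi$ has the dimension of $\xi^*$. We call $A$ its {\em amplitude}. The entry $B$ will record how far from $1$ the signal was started. Write $S\wedge c$ for the entrywise minimum of $S$ and a number $c$; maxima and positive parts of vectors are also taken entrywise. With the constants of Section \ref{s3}, define
\begin{align*}
T_0(t)&=\big(1,\ \Lambda|t-1|,\ \xi^*(0)\big)\wedge(1-\Lambda|t-1|)^+,\\
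T_iS&=\big(A,\ \Lambda B,\ \tfrac12M_i(\xi)^+\big)\wedge(A-\Lambda B)^+,\qquad i=1,2,3,\\
\sel(S^0,\dots,S^3)&=\max_i\big[S^i\wedge(2A^i-\max_jA^j)^+\big],\\
\zeta(t)&=\Gamma\big(\min\{\omega t-1,\ \omega-t\}\big)^+.
\end{align*}
The function $\zeta$ has integer coefficients and is positive exactly on $I$. For a function $\Phi$ of $t$ put
$$
\mathsf P_i\Phi(t)=\Phi(t/r_i)+\Phi(\omega^2t/r_i),\qquad\mathsf N_i\Phi(t)=\Phi(r_it)+\Phi(r_it/\omega^2).
$$
Let $\mathcal R$ consist of $1$ and the twelve multipliers that occur here. Consider the following equations for a signal $S(t)=(A(t),B(t),\xi(t))$ and two real functions $R_1,R_2$:
\begin{align}
S(t)&=\varepsilon\Big(\sel\big(T_0(t),T_1\mathsf P_1S(t),T_2\mathsf P_2S(t),T_3\mathsf P_3S(t)\big)^+\wedge\zeta(t)\Big),\label{S}\\
R_b(t)&=\varepsilon\Big(\Big[O_b(\xi(t))+\sum_{i=1}^2\min\big\{\mathsf N_iR_b(t),(A(t)-\mathsf N_iA(t))^+\big\}\Big]^+\wedge\zeta(t)\Big).\label{R}
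\end{align}
Equation (\ref{S}) runs the machine, and (\ref{R}) carries its announcements back.

The right sides are $\varepsilon$ times a circuit in $1$, $t$ and the values of $(S,R_1,R_2)$ at the points $rt$, $r\in\mathcal R$. Arrange this circuit in $D$ layers, so that each output of a layer is the maximum of two linear forms in the outputs of the preceding layer. A value needed later is carried forward as the maximum of two equal forms.

Introduce an unknown $w_s$ for every output of every layer, and an equation (\ref{sys}) with the corresponding two forms. The unknowns of the last layer are $(S,R_1,R_2)$. The first layer reads them at the points $rt$, together with $1$ and $t$. Every other layer reads the preceding one at $t$. Add a final unknown $w_d$, with $F_{d,b}[w](t)=R_b(t)$.

This is our system. Its size $d$ does not depend on $J$, because $r_i,\omega,\Gamma,\Lambda$ enter only as coefficients and multipliers. By homogeneity, every $\delta$-solution satisfies (\ref{S}) and (\ref{R}) on $J$ with $\varepsilon=\delta^D$.

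\subsection{The solution of the system}

Take a $\delta$-solution. On $J$ the functions $S,R_1,R_2$ are non-negative and bounded, and they vanish on $J\setminus I$. For $t=t(v)$, one of the two points in the definition of $\mathsf P_i$ is $t(v-\e_i)$ and the other lies in $J\setminus I$. The same holds for $\mathsf N_i$ and $t(v+\e_i)$. Writing $v$ in place of the argument $t(v)$, we obtain
\begin{equation}\label{lat}
S(v)=\varepsilon\Big(\sel\big(T_0(v),T_1S(v-\e_1),T_2S(v-\e_2),T_3S(v-\e_3)\big)\wedge\zeta(v)\Big),\quad v\in\mathbb Z^3.
\end{equation}
We call the four arguments of $\sel$ the {\em inputs at $v$}.

Let $\mathcal C$ be the cone of signals with all entries in $[0,A]$. All inputs, and hence all $S(v)$, lie in $\mathcal C$. On $\mathcal C$, the map $\sel$ has three evident properties:
\begin{itemize}
\item its amplitude is the largest amplitude of the inputs;
\item an input with at most half that amplitude can be replaced by zero;
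\item if all non-zero inputs are equal, the output is equal to them.
\end{itemize}

Take the integer $1/\delta$ so large that $\varepsilon\leq\Gamma^{-4}$ and the right side of (\ref{lat}) is a contraction, in the supremum norm, on bounded $\mathcal C$-valued arrays. Then (\ref{lat}) has only one such solution. By (\ref{height}),
\begin{equation}\label{cut}
\zeta(v)\geq\Gamma^{-|v|}\geq\varepsilon^{|v|}.
\end{equation}

Let $\tilde S=(\tilde A,\tilde B,\tilde\xi)$ be the bounded solution of (\ref{lat}) in which the input $T_0$ at the single point $v=0$ is replaced by zero. It consists of all the unwanted copies. The next lemma says that they are confined to the exposed points, and that wherever they are present they are strong.

\begin{lemma}\label{noise}
If $\tilde S(v)\neq0$, then $v$ is exposed and $\tilde A(v)\geq\varepsilon^{|v|}$.
\end{lemma}

\begin{proof}
For $\gamma\geq0$ let $\mathcal C_\gamma=\{S\in\mathcal C:B\geq\gamma A\}$. This closed cone is $\{0\}$ when $\gamma>1$. It is preserved by maxima and by $\wedge\,c$ for $c\geq0$, hence by $\sel$.

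Also $T_i\mathcal C_\gamma\subset\mathcal C_{\Lambda\gamma}$. Indeed, if the new amplitude $A'=(A-\Lambda B)^+$ is positive, then $\Lambda\gamma<1$, and the new second entry is $\min\{\Lambda B,A'\}\geq\Lambda\gamma A'$. In the same way $T_0(t)\in\mathcal C_{\Lambda|t-1|}$.

Put
$$
\gamma(v)=\inf\big\{\Lambda^{|v-u|+1}|t(u)-1|:\ u\neq0,\ v-u\in\mathbb N^3\big\}.
$$
Then $\gamma(v)\leq\Lambda\gamma(v-\e_i)$, and $\gamma(v)\leq\Lambda|t(v)-1|$ for $v\neq0$. So the successive approximations to $\tilde S$, started from zero, take their values at $v$ in $\mathcal C_{\gamma(v)}$, and so does $\tilde S$. If $\tilde S(v)\neq0$, then $\gamma(v)\leq1$. Hence there is $u\in U_l$ with $l=|v-u|+1$, and $v$ is exposed. In particular $n=|v|\geq1$.

Consider the paths with steps $-\e_1,-\e_2,-\e_3$ on which $\tilde S$ does not vanish. By Lemma \ref{short}, those starting at $v$ have fewer than $n/2$ points. If $u$ lies on one of them, then $|u|\leq2n$; let $m(u)$ be the largest number of points on such a path starting at $u$.

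By (\ref{lat}), $\tilde A(u)/\varepsilon$ and $\tilde B(u)/\varepsilon$ are obtained from $1$, $t(u)$, $\tilde A(u-\e_i)$ and $\tilde B(u-\e_i)$ by maxima and integer linear combinations. Since $1/\varepsilon$ is an integer, (\ref{height}) and induction on $m(u)$ show that $\tilde A(u)$ and $\tilde B(u)$ are integer multiples of $\Gamma^{-2n}\varepsilon^{m(u)}$. As $\tilde A(v)>0$, we conclude that $\tilde A(v)\geq\Gamma^{-2n}\varepsilon^{n/2}\geq\varepsilon^n$.
\end{proof}

Define the {\em pure} points recursively. The origin is pure. Another point $v\in\mathbb N^3$ is pure if $\tilde S(v)=0$ and at least one of its predecessors $v-\e_i$ is pure. Points outside $\mathbb N^3$ are not pure. Note that $\tilde S(0)=0$ as well.

\begin{lemma}\label{pure}
At pure points, $S(v)=S^*(v):=\varepsilon^{|v|+1}\big(1,0,2^{-|v|}\xi^*(v)\big)$. At all other points, $S(v)=\tilde S(v)$.
\end{lemma}

\begin{proof}
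By uniqueness, it suffices to check that this array satisfies (\ref{lat}). Its inputs at $v$ are those of $\tilde S$, except that some zero inputs are replaced by $S^*(v)/\varepsilon$, which has amplitude $\varepsilon^{|v|}$. These new inputs are $T_0$ at the origin and the inputs from pure predecessors.

If there is no new input, then $v$ is not pure and the output is $\tilde S(v)$.

Suppose there is a new input and $\tilde S(v)=0$, so that $v$ is pure. Since $\zeta(v)>0$, all the old inputs vanish. By (\ref{cut}) the output is $S^*(v)$.

Suppose there is a new input and $\tilde S(v)\neq0$. By Lemma \ref{noise}, some old input has amplitude at least $\varepsilon^{|v|-1}\geq2\varepsilon^{|v|}$. So the new inputs are ignored, and the output is $\tilde S(v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comp}]
It is decidable whether a point $v$ is $360$-safe. Indeed, if $u\in U_l$ and $|v-u|<360^l$, then $10^{5l}<|v|+360^l$, which leaves finitely many pairs $(l,u)$ to check.

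By Lemma \ref{path} with $K=360$, for every $\nu$ there is a path of $360$-safe points, with steps $\e_1,\e_3$, from the origin to a point $v^\nu$ with third coordinate $\nu$. We find one by exhaustive search. Its image under $t(\cdot)$ is the sequence required in (a), with $t_\nu=t(v^\nu)$.

By Lemma \ref{path} with $K=2$, the path can be continued forever from $v^\nu$ through $2$-safe points, with steps $\e_1,\e_2$. By Lemma \ref{noise}, $\tilde S$ vanishes on the whole path, so all its points are pure.

Let $v$ be pure. If $v+\e_i$ is pure, then $A(v)-A(v+\e_i)>0$. If it is not, then $\tilde S(v+\e_i)\neq0$, and Lemmas \ref{noise} and \ref{pure} give $A(v+\e_i)\geq\varepsilon^{|v|+1}=A(v)$. Thus only pure successors contribute to (\ref{R}) at $v$, and each of them contributes a positive amount if $R_b$ is positive there.

Let $\nu\notin\mathcal E_b$. Then $O_b(\xi(v))=0$ at all pure points of the plane $v_3=\nu$. The supremum of $R_b$ over these points is finite and at most $2\varepsilon$ times itself. So $R_b(v^\nu)=0$.

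Let $\nu\in\mathcal E_b$. Then $(\nu,b)$ is announced at some time later than $|v^\nu|$. So $R_b>0$ at some point of the infinite pure path from $v^\nu$. Going back along the path, we obtain $R_b(v^\nu)>0$.
\end{proof}

\section{APPLICATION TO THE BAYESIAN AND THE CONDITIONAL PROBLEMS}\label{s5}

Number all programs, and let $\mathcal E_b$, $b=1,2$, be the set of $\nu$ such that program $\nu$, on input $\nu$, halts with output $b$. These sets are disjoint and recursively enumerable. A set $\Sigma$ {\em separates} them if $\mathcal E_1\subset\Sigma$ and $\Sigma\cap\mathcal E_2=\emptyset$. No such set is decidable. Otherwise, the program that outputs 2 on $\Sigma$ and 1 elsewhere would give a contradiction on its own number.

\begin{theorem}\label{main}
Let the uncontrolled experiment satisfy (\ref{worth}), and let $\eta\in(0,\eta_0]$ be rational. There is an $\eta$-extension with the following properties.
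\begin{itemize}
\item[(a)] There are two controls $x^1,x^2$ and a computable sequence of rationals $z_\nu\in[1/\hat z,\hat z]$ such that the set of optimal actions at $z_\nu$ is $\{x^b\}$ if $\nu\in\mathcal E_b$, and is $\{x^1,x^2\}$ if $\nu\notin\mathcal E_1\cup\mathcal E_2$. Under every solution of Problem A, the likelihood ratio reaches each $z_\nu$ with positive probability.
\item[(b)] Problem A has solutions, and none of them is computable.
\item[(c)] There is a non-empty open set of levels $(\beta_1^*,\beta_2^*)$ for each of which Problem B has solutions, and none of them is computable.
\end{itemize}
\end{theorem}

\begin{proof}
Take $d$ from Theorem \ref{comp}, then $J$ from Theorem \ref{real}, and then the system from Theorem \ref{comp}. Let $1/\delta$ be an integer large enough for both theorems, and take the model of Theorem \ref{real}. Put $x^b=(d,b)$ and $z_\nu=c_d^2t_\nu$. The two theorems give the first assertion of (a).

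Problem A has solutions by Lemma \ref{unif}(c). Let $\pi$ be one of them, and let $1=t^0,t^1,\dots,t^n=t_\nu$ be the sequence of Theorem \ref{comp}(a). Starting from the empty history, choose alternately an action to which $\pi$ gives positive probability, and a response. Each chosen action is optimal. So, by Theorem \ref{real}(b) and (c), the responses can be chosen to make the likelihood ratio run through
$$
1,\quad c_{d+1}^2t^0,\quad c_{d+1}^2t^1,\quad\dots,\quad c_{d+1}^2t^n,\quad c_d^2t^n=z_\nu.
$$
All the histories obtained have positive probability, which completes (a).

At the last history choose one more action of positive probability, and let $\Sigma$ be the set of $\nu$ for which it is $x^1$. By (a), $\Sigma$ separates $\mathcal E_1$ and $\mathcal E_2$. If $\pi$ were computable, all the choices could be made by an algorithm, which approximates the probabilities of the actions until one is seen to be positive. Then $\Sigma$ would be decidable. This proves (b).

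Let $(\beta_1^*,\beta_2^*)$ lie in the interior of the triangle of Theorem \ref{real}(d). Let $\pi^*$ be a solution of Problem A with exactly these error probabilities. For every $\pi$ that satisfies the restrictions of Problem B,
$$
\sum_i\kappa_iN_i(\pi)\geq L(\pi)-\sum_i\lambda_i\beta_i^*\geq L(\pi^*)-\sum_i\lambda_i\beta_i^*=\sum_i\kappa_iN_i(\pi^*).
$$
So $\pi^*$ solves Problem B. Any other solution gives equalities throughout, and therefore solves Problem A. Now (c) follows from (b).
\end{proof}

The open set in (c) contains rational points, so the conclusion applies to problems specified by finitely many integers.

\begin{corollary}\label{und}
Let $\kappa_2>0$. For the fixed model of Theorem \ref{main}, with fixed losses and cost of observation, no algorithm decides for a given rational prior whether a Bayesian procedure may begin with the control $x^2$.
\end{corollary}

\begin{proof}
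Multiplying the prior odds by $z$ amounts to starting from $Z_0=z$. The control $x^2$ is optimal at $z_\nu$ exactly when $\nu\notin\mathcal E_1$, and $\mathcal E_1$ is undecidable.
\end{proof}

The next statement does not refer to algorithms. It rules out every rule given by finitely many intervals of the likelihood ratio, whatever real numbers are used as endpoints.

\begin{corollary}\label{switch}
In the model of Theorem \ref{main}, for every $m$ there are likelihood ratios $z^{(1)}<\dots<z^{(m)}$ at which the only optimal action is alternately $x^1$ and $x^2$. Each of them is reached with positive probability by every solution of Problem A.
\end{corollary}

\begin{proof}
The sets $\mathcal Z_b=\{z_\nu:\nu\in\mathcal E_b\}$ are disjoint. If the assertion fails, their union splits into finitely many consecutive blocks, contained alternately in $\mathcal Z_1$ and $\mathcal Z_2$. Choose a cut point between each two neighbouring blocks.

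If a cut point $a$ cannot be chosen rational, then it is both the supremum of the left block and the infimum of the right one. Enumerating $\mathcal Z_1$ and $\mathcal Z_2$ in a small rational interval around $a$ then approximates $a$ from both sides. So an algorithm can compare any rational with $a$.

In all cases, an algorithm can assign each $z_\nu$ to one of finitely many intervals, each containing one block. This gives a decidable set separating $\mathcal E_1$ and $\mathcal E_2$, which is impossible.
\end{proof}

\section{ADDITIONAL RESULTS, AN EXAMPLE AND DISCUSSION}\label{s6}

\subsection{An example}

Let the observations be Bernoulli with success probability $1/3$ under $H_1$ and $2/3$ under $H_2$. Take equal priors, unit loss for a wrong decision and cost $1/100$ per observation. A single observation gives risk $1/100+1/3<1/2$, so (\ref{worth}) holds. The sequential probability ratio test is Bayesian.

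By Theorem \ref{main}, there is a finite list of experiments, each of which is this same coin toss with probability at least $1-10^{-100}$, for which no Bayesian procedure is computable.

In Problem B the levels can be made as small as we wish. Given $\alpha\in(0,1)$, take $\lambda_1=\lambda_2=\lambda$ so large that some test of fixed sample size has $L<\alpha\lambda/2$. By (\ref{close}), $\rho(1)<\alpha\lambda$ for small $\eta$. The open set of Theorem \ref{main}(c) then lies in $(0,\alpha)^2$.

\subsection{Bayesian testing of multiple hypotheses}

For $k$ hypotheses the Bayes risk is $\sum_i\kappa_iN_i+\sum_{i\neq j}\lambda_{ij}P_i(\mbox{accept }H_j)$. Models and $\eta$-extensions are defined as before.

\begin{theorem}\label{multi}
Let $k\geq2$, let $p_1,\dots,p_k$ be distributions with positive rational values on a finite set, and let all $\kappa_i$ and $\lambda_{ij}$, $i\neq j$, be positive rationals. Suppose that some test based on $p_1,\dots,p_k$ has smaller risk than every decision without observations. Then for every sufficiently small rational $\eta>0$ there is an $\eta$-extension in which Bayesian procedures exist and none is computable.
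\end{theorem}

\begin{proof}
Only Section \ref{s2} needs changes. Now $z=(z_2,\dots,z_k)$ is the vector of likelihood ratios to $H_1$, and $z_1=1$. A control is charged $\sum_i\kappa_iz_i$, and accepting $H_j$ is charged $\sum_{i\neq j}\lambda_{ij}z_i$. We have $0\leq\rho(z)\leq\bar\lambda\sum_iz_i$, where $\bar\lambda=\max\lambda_{ij}$.

Identity (\ref{tele}) is unchanged, and its remainder is at most $\bar\lambda\sum_iP_i(\tau\geq n)$. So Lemma \ref{char} holds. For a procedure that takes only optimal actions, (\ref{tele}) bounds $\sum_i\kappa_iN_i$, which gives Lemma \ref{unif}(c). Accepting $H_j$ is the only optimal action when $z_j/\max_{i\neq j}z_i$ exceeds a constant independent of the model; this replaces Lemma \ref{unif}(a). Inequality (\ref{close}) holds with $\bar\lambda\sum_iz_i$ in place of $\lambda_1$. So stopping is not optimal in a fixed neighbourhood of $(1,\dots,1)$.

In Theorem \ref{real}, omit the controls $(0,2)$, $(0,3)$ and assertion (d), and replace each point $c_s^2t$ by $(c_s^2t,1,\dots,1)$. The set $\mathcal A$ now consists of vectors $a=(a_2,\dots,a_k)$, and $\rho(at)$ in (\ref{ident}) becomes $\rho(a_2t,a_3,\dots,a_k)$. The response $a$ has likelihood ratios $(a_2/c_s^2,a_3,\dots,a_k)$.

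Use $k$ decisive responses $\dd_1,\dots,\dd_k$. Define $f_1(\dd_2|x)$ and $f_2(\dd_1|x)$ as before, with $\lambda_{12},\lambda_{21}$ in place of $\lambda_1,\lambda_2$. Put $f_i(\dd_j|x)=\sigma$ for all other pairs $i\neq j$, and let $f_i(\dd_i|x)$ complete the distributions. The new probabilities add the same affine function of $z$ to every $Q_x$, and we include it in $G$. The calculation of the optimal actions and the proof of Theorem \ref{main}(b) then apply word for word.
\end{proof}

\subsection{What can be computed}

We return to two hypotheses. The next theorem shows that the obstruction found in Theorem \ref{main} is the only one.

\begin{theorem}\label{upper}
In every model, $0\leq\rho_m-\rho\leq\lambda_1^2/(m\kappa_1)$ for $m\geq1$. Given as an oracle any set separating $\mathcal E_1$ and $\mathcal E_2$, an algorithm finds an optimal action in any given model at any given rational $z$. In particular, any solution of Problem A for the single model of Theorem \ref{main}, used as an oracle, yields optimal actions for all models.
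\end{theorem}

\begin{proof}
Start from $Z_0=z$ and take only optimal actions. By (\ref{tele}), $m\kappa_1P_1(\tau\geq m)\leq E_1C_m\leq\lambda_1$. Backward induction and (\ref{tele}) give
$$
\rho_m(z)\leq E_1C_m+E_1[g(Z_m);\tau\geq m]\leq\rho(z)+\lambda_1P_1(\tau\geq m).
$$
This proves the inequality. Hence each $Q_o(z)$ can be calculated to any accuracy.

For two actions $o,o'$, write a program that approximates $Q_o(z)$ and $Q_{o'}(z)$ until it finds them different. It outputs 1 if the first is smaller and 2 if the second is. Keep $o$ if the number of this program belongs to the separating set, and keep $o'$ otherwise. The action kept is at least as good as the other, so successive comparisons give an optimal action.

The last assertion follows because the proof of Theorem \ref{main} obtains a separating set from any solution.
\end{proof}

\begin{remark}
Without control, Problem A always has a computable solution. The function $Q_x$ is concave and non-decreasing, is at least $\kappa_1$, and exceeds $\lambda_1$ for large $z$. So it meets each of $\lambda_2z$ and $\lambda_1$ at most once. Rational meeting points can be stored in the program, and at every other rational $z$ the comparisons are settled by approximation.

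An $\eta$-extension with $\eta\leq\eta_0$ also has a computable solution if all its likelihood ratios are powers of one number. In that case $Z_n$ takes finitely many values in $[\underline z,\bar z]$, and a finite table suffices. Thus both the choice of control and the incommensurable ratios are needed in Theorem \ref{main}.
\end{remark}

\begin{remark}
Our results concern exact optimality. By Theorem \ref{upper}, the optimal truncated procedures of \cite{Nk}, which are computable, come arbitrarily close to the minimum of $L$. Our models have many controls and responses, and their probabilities satisfy exact relations. We do not know whether two controls, or binary responses, are enough. Nor do we know whether one can decide if the minimum of $L$ equals a given rational number.
\end{remark}

\end{document}
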